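# A Short Proof of Byzantine Fault-Tolerance for Parallelized SGD with Comparative Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Vaidya showed that parallelized stochastic gradient descent (SGD) with the comparative gradient clipping (CGC) filter converges almost surely to a neighborhood of the true linear regression parameter, provided that few enough workers are Byzantine faulty. This paper gives a short, self-contained proof of their theorem that uses no convergence result from stochastic approximation or martingale theory. The same proof tolerates a larger fraction of faulty workers and gives a smaller neighborhood.

## 1 Introduction

We study the regression problem of Gupta and Vaidya [7]. There are $m$ data points $(X_i,Y_i)$, where $X_i$ is a row vector of dimension $d$ and

$$Y_i=X_iw^*+\xi_i,\qquad i=1,\dots,m.$$

The parameter $w^*$ and the noise terms $\xi_i$ are unknown. A master, assisted by $n$ workers, wants to estimate $w^*$, and knows a compact convex set $\mathcal W\subset\mathbb R^d$ that contains it. The cost of an estimate $w$ on the $i$-th data point is

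$$Q_i(w)=\tfrac12(X_iw-Y_i)^2.$$

In each iteration of parallelized SGD, every worker reports the gradient of a randomly drawn $Q_i$, and the master moves its estimate against the mean of the reports.

### 1.1 Byzantine Failures

A fixed but unknown set of at most $f<n/2$ workers is Byzantine faulty [10]. These workers may report any vectors, chosen jointly and with knowledge of the honest reports. One such worker can control an unfiltered mean [2]. The CGC filter limits this influence by shortening the $f$ longest reports to the length of the next longest. The main theorem of [7] bounds the asymptotic error of the resulting algorithm.

### 1.2 Summary of Contribution

The proof in [7] quotes a confinement criterion for stochastic processes from Bottou [3]. It verifies the criterion through a long sequence of inner-product estimates, for which it divides the workers into three classes in every iteration. We replace both the verification and the criterion, using two observations.

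- **The clipping threshold cancels.** Suppose that honest gradients have norm at most $G$ and that the threshold is $\tau$. A clipped honest gradient loses at most $G-\tau$, and a faulty gradient contributes at most $\tau$. The total error is therefore at most $f(G-\tau)+f\tau=fG$.
- **Measuring the distance to a ball removes the bias.** The squared distance from the estimate to a suitable ball around $w^*$ satisfies the usual recursion of fault-free, strongly convex SGD.

Beyond elementary inequalities and conditional expectation, the proof needs only the monotone convergence theorem and the non-expansiveness of Euclidean projection.

### 1.3 Related Work

The CGC filter was introduced for deterministic gradient descent in [6]. We know of no proof of the stochastic theorem other than the original one in [7]. Later analyses concern different statements. Liu, Gupta and Vaidya [11] give a convergence criterion for filtered deterministic gradient descent. Gupta, Liu and Vaidya [5] bound the mean-square error of constant-step SGD when the longest gradients are discarded. Zhang and Tseng [13] analyze a variant of SGD with CGC, assuming that the gradient variance vanishes at the optimum.

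Each step of our proof has a precedent. Comparing a clipped sum with the unclipped honest sum, and balancing the clipping bias against the faulty contribution, is the approach of Karimireddy, He and Jaggi [8, 9]. Gaucher, Dieuleveut and Hendrikx [4] carry it out for a threshold equal to the $2f$-th largest norm. Step 1 adapts that idea to the CGC threshold. Potentials that vanish on a ball appear in Bottou's confinement argument [3, Section 5.2], and Step 2 chooses one for which the recursion is linear. The theorem of Robbins and Siegmund [12] would then finish the proof. Step 3 avoids it by proving directly a special case of a lemma on sequences due to Alber, Iusem and Solodov [1].

## 2 Parallelized SGD With the CGC Filter

Let $\|\cdot\|$ be the Euclidean norm and $[\,\cdot\,]_{\mathcal W}$ the Euclidean projection onto $\mathcal W$. Fix $w^0\in\mathcal W$ and step-sizes $\eta_t\ge0$. Iteration $t=0,1,\dots$ has two steps.

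**S1:** Each worker $k$ reports a vector $g_k^t$, and a missing report counts as $0$. An honest worker reports $\nabla Q_i(w^t)$ for a fresh index $i$, drawn independently and uniformly from $\{1,\dots,m\}$.

**S2:** Let $\tau_t$ be the $(n-f)$-th smallest of the norms $\|g_1^t\|,\dots,\|g_n^t\|$. The master computes

$$\widehat g_k^t=\begin{cases}g_k^t, & \|g_k^t\|\le\tau_t,\\[2pt] \tau_t\,g_k^t/\|g_k^t\|, & \|g_k^t\|>\tau_t,\end{cases}$$

and sets

$$\bar g^t=\frac1n\sum_{k=1}^n\widehat g_k^t,\qquad w^{t+1}=\big[w^t-\eta_t\bar g^t\big]_{\mathcal W}.$$

When $\tau_t=0$, this rule gives $w^{t+1}=w^t$, whereas the algorithm in [7] halts. The two agree up to that time. Our result therefore covers almost every infinite run of the halting version as well.

## 3 Fault-Tolerance Property

We make the same assumption as [7].

**Assumption 1:** The matrix $X$ with rows $X_1,\dots,X_m$ has rank $d$.

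The statement uses the following constants.

- $\xi=\max_i|\xi_i|$ and $\mu=\max_i\|X_i\|^2$.
- $\lambda$ is the smallest eigenvalue of $X^TX/m$. It is positive by Assumption 1.
- $\rho(f)=1-\dfrac fn\Big(1+\dfrac{2\mu}{\lambda}\Big)$ and $\alpha=\lambda-\dfrac fn(\lambda+\mu)$.

**Theorem 1.** *Let Assumption 1 hold, and let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. If $\alpha>0$, then almost surely*

$$\limsup_{t\to\infty}\|w^t-w^*\|\le D:=\frac{\sqrt\mu\,\xi}{\alpha}.\tag{1}$$

*In particular, if $\rho(f)>0$, then almost surely*

$$\limsup_{t\to\infty}\|w^t-w^*\|\le\Big(1+\frac{2f}{n}\Big)\frac{1}{\rho(f)}\,\frac{\sqrt\mu}{\lambda}\,\xi.\tag{2}$$

Statement (2) is the theorem of [7]. It follows from (1) because $\alpha=\lambda\rho(f)+f\mu/n\ge\lambda\rho(f)$. Statement (1) also relaxes the condition $f/n<\lambda/(\lambda+2\mu)$ to $f/n<\lambda/(\lambda+\mu)$.

The bound in [7] is written with $\lim$. It has to be read as a $\limsup$ along infinite runs, as the examples in Section 3.2 show.

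### 3.1 Proof of Theorem 1

We use the following notation.

- $\mathcal H$ is a fixed set of exactly $n-f$ honest workers.
- $e_t=w^t-w^*$ and $r_t=\|e_t\|$. Thus $r_t\le\Gamma:=\max_{w\in\mathcal W}\|w-w^*\|$.
- $\mathbb E_t$ is the conditional expectation given $w^0,\dots,w^t$.

**Basic properties.** Projection onto a closed convex set is non-expansive: $\|[u]_{\mathcal W}-v\|\le\|u-v\|$ for all $u\in\mathbb R^d$ and $v\in\mathcal W$. Also, $\nabla Q_i(w^t)=X_i^TX_ie_t-\xi_iX_i^T$, so the Cauchy–Schwarz inequality and the definition of $\lambda$ give

$$\|\nabla Q_i(w^t)\|\le G_t:=\mu r_t+\sqrt\mu\,\xi,\qquad \frac1m\sum_{i=1}^m\langle e_t,\nabla Q_i(w^t)\rangle\ge\lambda r_t^2-\sqrt\mu\,\xi\,r_t.\tag{3}$$

**Step 1: The threshold cancels.** The $n-f$ reports from $\mathcal H$ have norm at most $G_t$, so $\tau_t\le G_t$. In particular, $\|\bar g^t\|\le\tau_t\le M:=\mu\Gamma+\sqrt\mu\,\xi$.

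Clipping changes at most $f$ reports from $\mathcal H$, each by at most $G_t-\tau_t$ in norm. The $f$ reports from outside $\mathcal H$ have norm at most $\tau_t$ after clipping. Hence

$$\Big\|n\bar g^t-\sum_{k\in\mathcal H}g_k^t\Big\|\le f(G_t-\tau_t)+f\tau_t=fG_t.$$

Since honest workers sample uniformly, this bound and (3) yield

$$\mathbb E_t\langle e_t,\bar g^t\rangle\ge\frac{n-f}{n}\big(\lambda r_t^2-\sqrt\mu\,\xi\,r_t\big)-\frac fn\,G_tr_t=\alpha\,r_t(r_t-D).\tag{4}$$

**Step 2: The distance to the ball.** Let $V_t=\max\{r_t-D,0\}^2$, the squared distance from $w^t$ to the ball of radius $D$ around $w^*$. Statement (1) says that $V_t\to0$ almost surely.

Put $\theta_t=1-D/r_t$ if $r_t>D$, and $\theta_t=0$ otherwise. In both cases,

$$\|(1-\theta_t)e_t\|\le D,\qquad \|\theta_te_t\|^2=\theta_t\,r_t(r_t-D)=V_t.$$

By non-expansiveness with $v=w^*$ and the triangle inequality,

$$r_{t+1}\le\|e_t-\eta_t\bar g^t\|\le D+\|\theta_te_t-\eta_t\bar g^t\|.$$

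Therefore

$$V_{t+1}\le\|\theta_te_t-\eta_t\bar g^t\|^2\le V_t-2\eta_t\theta_t\langle e_t,\bar g^t\rangle+M^2\eta_t^2.$$

As $\theta_t\ge0$ is determined by $w^t$, inequality (4) gives

$$\boxed{\;\mathbb E_tV_{t+1}\le V_t-2\alpha\eta_tV_t+M^2\eta_t^2.\;}\tag{5}$$

**Step 3: Convergence.** Take expectations in (5) and sum over $t$. By monotone convergence,

$$2\alpha\,\mathbb E\sum_t\eta_tV_t\le V_0+M^2\sum_t\eta_t^2<\infty.$$

So $\sum_t\eta_tV_t<\infty$ almost surely. Fix a run on which this holds.

Non-expansiveness with $v=w^t$ gives $|r_{t+1}-r_t|\le\|w^{t+1}-w^t\|\le M\eta_t$. Since $r_t,r_{t+1}\le\Gamma$, it follows that $|V_{t+1}-V_t|\le C\eta_t$ with $C=2\Gamma M$. Thus

$$|V_{t+1}^2-V_t^2|\le C\eta_t\,(2V_t+C\eta_t).$$

The right side is summable, so $V_t^2$ converges, and so does $V_t$. The limit is $0$ because $\sum_t\eta_tV_t<\infty$ and $\sum_t\eta_t=\infty$. This proves (1). $\blacksquare$

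### 3.2 Remarks on the Statement

The following examples are not part of the proof. They show that the use of $\limsup$ and the treatment of halting are both necessary, even when $\rho(f)>0$.

**The limit need not exist.** Take $d=1$, $n=4$, $f=1$, $m=6$, $w^*=0$ and $\mathcal W=[0,\frac14]$. Let every $X_i$ equal $1$, and let the $\xi_i$ take each of the values $\pm1$ three times. Then $\rho(f)=\frac14$, and honest workers report $w^t\pm1$.

Suppose that the faulty worker reports $2s$, where $s\in\{1,-1\}$. Only this report is clipped, and $\tau_t\ge1-w^t>0$. Hence $\mathbb E_t\bar g^t=(3w^t+s\,\mathbb E_t\tau_t)/4$. This is at least $w^t$ when $s=1$, and at most $w^t-\frac14$ when $s=-1$. With $c_1=0$ and $c_{-1}=\frac14$, we obtain

$$(w^t-c_s)\,\mathbb E_t\bar g^t\ge(w^t-c_s)^2.$$

This is (4) with $c_s$, $1$ and $0$ in place of $w^*$, $\alpha$ and $D$. By Steps 2 and 3, holding $s$ fixed drives $w^t$ to $c_s$ almost surely, from any starting time and point. Now let the faulty worker flip $s$ whenever $|w^t-c_s|\le\frac1{16}$. Almost surely it does so infinitely often, and $|w^t-w^*|$ has no limit.

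**A halted run need not satisfy the bound.** Take $d=2$, $w^*=0$, $\xi=0$, $\mathcal W=[0,1]^2$ and $w^0=(0,1)^T$. Let half of the $X_i$ equal $(1,0)$ and half equal $(0,1)$. Then $\rho(f)>0$ whenever $n>5f$, and the right side of (2) is $0$. With probability $2^{-(n-f)}$, all workers in $\mathcal H$ first draw the row $(1,0)$ and report $0$. Then $\tau_0=0$, and halting returns a point at distance $1$ from $w^*$. The algorithm of Section 2 continues instead, and converges to $w^*$ almost surely.

## 4 Summary

We have given an elementary proof of the fault-tolerance theorem of Gupta and Vaidya. The CGC filter reproduces the sum of $n-f$ honest gradients up to an error of $fG_t$. As a result, the squared distance to a ball around $w^*$ satisfies recursion (5), and almost sure convergence follows by summation. The argument applies whenever $f/n<\lambda/(\lambda+\mu)$ and gives the radius $\sqrt\mu\,\xi/\alpha$, which is never larger than the original one.

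## References

[1] Ya. I. Alber, A. N. Iusem, and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, 81:23–35, 1998.

[2] Peva Blanchard, El Mahdi El Mhamdi, Rachid Guerraoui, and Julien Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. In *Advances in Neural Information Processing Systems*, 2017.

[3] Léon Bottou. Online learning and stochastic approximations. In *On-line Learning in Neural Networks*. Cambridge University Press, 1998.

[4] Renaud Gaucher, Aymeric Dieuleveut, and Hadrien Hendrikx. Unified breakdown analysis for Byzantine robust gossip. In *International Conference on Machine Learning*, 2025. arXiv:2410.10418.

[5] Nirupam Gupta, Shuo Liu, and Nitin H. Vaidya. Byzantine fault-tolerant distributed machine learning using stochastic gradient descent (SGD) and norm-based comparative gradient elimination (CGE). arXiv:2008.04699, 2020.

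[6] Nirupam Gupta and Nitin H. Vaidya. Byzantine fault tolerant distributed linear regression. arXiv:1903.08752, 2019.

[7] Nirupam Gupta and Nitin H. Vaidya. Byzantine fault-tolerant parallelized stochastic gradient descent for linear regression. In *57th Annual Allerton Conference on Communication, Control, and Computing*, 2019.

[8] Lie He, Sai Praneeth Karimireddy, and Martin Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.

[9] Sai Praneeth Karimireddy, Lie He, and Martin Jaggi. Learning from history for Byzantine robust optimization. In *International Conference on Machine Learning*, 2021. arXiv:2012.10333.

[10] Leslie Lamport, Robert Shostak, and Marshall Pease. The Byzantine generals problem. *ACM Transactions on Programming Languages and Systems*, 4(3):382–401, 1982.

[11] Shuo Liu, Nirupam Gupta, and Nitin H. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. arXiv:2101.09337, 2021.

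[12] Herbert Robbins and David Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[13] Qinzi Zhang and Lewis Tseng. Echo-CGC: A communication-efficient Byzantine-tolerant distributed machine learning algorithm in single-hop radio network. In *OPODIS*, 2020. arXiv:2011.07447.
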